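\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\probcover}{\emph{ProbCover}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Label-Free Selection Nearly Matches Every Linear Purity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The active learning method \probcover\ selects examples before any label is seen. It rests on a bound: the error is at most the mass left uncovered by $\delta$-balls, plus the mass of points whose $\delta$-ball is impure. We ask how much better a bound of this form can be for an arbitrary learner. Fix any distribution on a finite pool. Let $u_b(\delta)$ be the smallest number that can replace the uncovered mass, for all binary labelings, when the learner may adaptively ask $b$ \emph{arbitrary yes/no questions}. We prove that a single randomized batch of $O(b\log(1/\alpha))$ examples, chosen with no labels and no radius, achieves expected error
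\[
\alpha+C\min_\delta\big[u_b(\delta)+\text{impurity at radius }\delta\big]
\]
on every labeling. The constant $C$ is large but absolute: it does not depend on the dimension, the pool or the number of classes. The result extends to sample-dependent radii, soft coverage and graph cuts. A nearest-neighbor rule in a label-free pseudometric achieves the same bound with a factor $O(\log b)$ on the impurity. Both logarithms are necessary, the first once $b$ exceeds a constant multiple of $\log(1/\alpha)$, and the second for weighted impurity. The results concern the number of labels; we do not give an efficient algorithm.
\end{abstract}

\section{Introduction}

Labels are often the most expensive part of a learning system. Active learning (AL) tries to spend them well, by letting the learner decide which examples are annotated. Its classical advantage is feedback, since each answer can guide the next query.

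When the budget is small, however, several successful methods use no feedback at all \citep{hacohen,yehuda,bae}. They choose a batch from the geometry of the unlabeled pool alone. We call such a selection \emph{label-free}. \citet{yehuda} justified this approach with the following bound on the error of the nearest-neighbor (1-NN) classifier:
\begin{equation}\label{eq:source}
\text{error}\ \le\ \big(1-P(C(L,\delta))\big)+\big(1-\pi_f(\delta)\big).
\end{equation}
Here $C(L,\delta)$ is the union of the $\delta$-balls around the labeled set $L$. The \emph{purity} $\pi_f(\delta)$ is the probability that the true labeling $f$ is constant on the $\delta$-ball around a random point. Their method, \probcover, fixes $\delta$ by a heuristic and greedily minimizes the first term.

Bound (\ref{eq:source}) shows that label-free selection can work. It does not say how much is lost by it. Another learner might get a far smaller first term from the same purity, by using feedback, another classifier, or a richer kind of question. Moreover, the best radius depends on $f$, which is unknown when the batch is chosen.

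In this work we show that on any finite pool, all of these advantages together are worth at most a logarithmic factor in the budget and a constant factor in the bound. In Section~\ref{sec:bounds} we define the best first term that $b$ bits of supervision can achieve. It can be zero even when (\ref{eq:source}) is nearly vacuous at every radius. In Section~\ref{sec:main} we state our main theorem: one label-free batch of $O(b\log(1/\alpha))$ examples matches this benchmark at all radii simultaneously, up to a constant factor and an additive $\alpha$. If a factor $O(\log b)$ on the impurity is acceptable, then maximizing a soft coverage and predicting by 1-NN is enough, in a suitable pseudometric and with suitably randomized ties. In Section~\ref{sec:lower} we show that neither logarithm can be removed.

Section~\ref{sec:method} contains the construction and its analysis. The main idea is that an error which a batch of labels fails to remove can be amplified, by superposing many labelings, until $b$ bits cannot describe the result.

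\paragraph{Relation to prior art}
Covering objectives entered deep AL with \emph{Coreset} \citep{sener}. After \probcover, \citet{bae} documented its sensitivity to $\delta$ and extended (\ref{eq:source}) to kernels. Later methods add uncertainty \citep{uherding} or change the distance \citep{fermat}. Purity is a form of probabilistic Lipschitzness, under which \citet{plal} bound the label complexity of an adaptive procedure. These works study particular methods, whereas we compare with every learner on the given distribution.

The closest comparisons of this kind concern graphs. \citet{guillory} bound the mistakes made from a fixed labeled set by a multiple of the cut size. \citet{cesa} show that a label-free selection is optimal up to constants on trees, also against adaptive selection, and leave general graphs open. Recent algorithms approximate the best fixed set for the Guillory--Bilmes objective \citep{cohen,john}. For deterministic methods, it is also classical that adaptivity gains little on convex symmetric classes. For randomized methods this fails, and the gain can be polynomial (see \citep{knu}). In our setting deterministic learners can be arbitrarily worse than randomized ones (Example~\ref{ex:grid}), so the deterministic results do not answer our question.

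Metric entropy characterizes learning from arbitrary yes/no questions \citep{kulkarni}. Random examples can replace such questions at a cost polynomial in $1/\alpha$ \citep{benedek}. For purity bounds, we reduce this cost to $\log(1/\alpha)$ by label-free selection. The statement is similar in spirit to results showing that function values can replace linear measurements \citep{ku}. Our proof borrows successive sampling \citep{mettu}, the information-theoretic XOR lemma (cf.\ \citep{yao}), concatenation of hash functions \citep{indyk}, and the truncation method for Sobolev inequalities \citep{mazya}.

\paragraph{Summary of contribution}
\begin{enumerate}[label=(\roman*)]
\item Prove that on every finite pool, a label-free and radius-free batch of $O(b\log(1/\alpha))$ labels matches every linear purity bound attainable with $b$ bits, up to a constant factor and an additive $\alpha$.
\item Prove that coverage followed by 1-NN, in a label-free pseudometric with randomized ties, loses only a further $O(\log b)$ on the impurity.
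\item Construct Euclidean distributions on which each of the two logarithms is necessary.
\end{enumerate}

\section{Theoretical Analysis}

We first define the benchmark, then state the upper bound, and finally the matching lower bounds.

\subsection{Purity Bounds}\label{sec:bounds}

\paragraph{Notations}
Let $X$ be a finite set with a probability distribution $P$, both known to the learner. The main case is an embedded pool with its empirical distribution. A \emph{labeling} maps $X$ to a finite set of classes, and is \emph{binary} if this set is $\{0,1\}$. When $X$ lies in a metric space, $B_\delta(x)$ is the set of points of $X$ at distance at most $\delta$ from $x$, and
\[
\pi_f(\delta)=P(\{x: f\text{ is constant on }B_\delta(x)\}).
\]
A learner queries labels and outputs a labeling $\hat f$. It may be randomized, and $f$ is fixed before its coins are tossed. Its error is $\err(f)=\E\,P(\hat f\ne f)$. It \emph{satisfies} a bound $G$ if $\err(f)\le G(f)$ for every binary $f$.

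\begin{definition}
A learner is \emph{label-free} if it draws its whole query set $L$ before seeing any label. It is a \emph{copying} learner if it also draws a map $z:X\to L$ before seeing any label, and predicts $\hat f(x)=f(z(x))$.
\end{definition}

For instance, \probcover\ followed by 1-NN is a copying learner.

\begin{definition}
An \emph{impurity} is a function of the form
\[
\Phi(f)=\sum_{e\in E}w_e\,\one[f\text{ is not constant on }B_e],
\]
where $E$ is finite, $w_e\ge0$ and $\emptyset\ne B_e\subseteq X$. Impurities $\Phi_1,\dots,\Phi_K$ form a \emph{chain} if they share the index set $E$, and for every $e$,
\[
B_{e,1}\subseteq\dots\subseteq B_{e,K},\qquad w_{e,1}\le\dots\le w_{e,K}.
\]
\end{definition}

The functions $1-\pi_f(\delta)$ form a chain as $\delta$ runs over the distances in $X$: take $E=X$, $w_x=P(x)$ and $B_x=B_\delta(x)$. Giving each point its own radius also defines an impurity, and so does the cut size of a weighted graph or hypergraph. Another example is the soft impurity $\E_x\max_{y:f(y)\ne f(x)}\mathsf k(x,y)$ of \citep{bae}, for a kernel $\mathsf k\ge0$, as one sees by integrating over the level sets of $\mathsf k(x,\cdot)$.

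\begin{definition}[Best bound with $b$ bits]
For an impurity $\Phi$ and an integer $b\ge1$, let
\[
u_b(\Phi)=\min_{H}\ \max_{f\text{ binary}}\Big(\E\min_{h\in H}P(h\ne f)-\Phi(f)\Big),
\]
where $H$ ranges over random nonempty sets of at most $2^b$ binary labelings. We write $u_b(\delta)$ when $\Phi(f)=1-\pi_f(\delta)$.
\end{definition}

The minimum exists by compactness. It is nonnegative, because constant labelings have zero impurity.

\begin{lemma}\label{lem:bits}
The bound $a+\Phi$ is satisfied by some learner that adaptively asks $b$ yes/no questions about $f$ if and only if $a\ge u_b(\Phi)$.
\end{lemma}
\begin{proof}
Once its coins are fixed, such a learner has at most $2^b$ possible outputs. We may take them to be binary, and they form $H$. Conversely, $b$ questions suffice to learn which member of $H$ is closest to $f$.
\end{proof}

On a binary labeling, a label query is a yes/no question. Thus no AL strategy with budget $b$ has a first term below $u_b(\delta)$. In particular, (\ref{eq:source}) gives $u_b(\delta)\le 1-\max_{|L|\le b}P(C(L,\delta))$. The gap can be nearly 1.

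\begin{example}\label{ex:grid}
Let $P$ be uniform on the $t\times t$ grid of points $(\mathbf e_i,\mathbf e_j)\in\R^{2t}$, where the $\mathbf e_i$ are the standard basis vectors of $\R^t$. A ball of radius $\sqrt2$ is the union of a row and a column. Any two such balls meet, so all pure balls have the same label. Hence one of the two constant labelings has error at most $1-\pi_f(\sqrt2)$, and $u_1(\sqrt2)=0$.

In contrast, $b$ balls of radius less than 2 cover mass at most $2b/t$, and a ball of radius 2 is all of $X$. So for every nonconstant $f$, the bound (\ref{eq:source}) is at least $1-2b/t$ at every radius.

No deterministic learner with $b\ll t$ labels does well here. Let $L$ be its queries on the zero labeling. The labeling $\one_{X\setminus L}$ gives the same answers and has impurity at most $2b/t$. On one of these two labelings the error is at least $(1-b/t^2)/2$.
\end{example}

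\subsection{Bounding the Error of Label-Free Selection}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $P$ be a distribution on a finite set, $\Phi_1,\dots,\Phi_K$ a chain of impurities, $b\ge1$ an integer and $0<\alpha\le\frac12$. Put
\[
n=1+320\,b\,\lceil\log_{4/3}(4/\alpha)\rceil .
\]
\begin{enumerate}[label=(\roman*)]
\item Some label-free learner queries at most $n$ points of $\supp P$ and achieves, for every labeling $f$ with any number of classes,
\[
\err(f)\le\alpha+C\min_k\big[u_b(\Phi_k)+\Phi_k(f)\big].
\]
\item Some copying learner queries at most $n$ points of $\supp P$ and achieves, for every such $f$,
\[
\err(f)\le\alpha+C\min_k\big[u_b(\Phi_k)+\ln(1600b)\,\Phi_k(f)\big].
\]
Moreover, there is a pseudometric $d^*$, independent of $f$, such that every set $L$ this learner can draw minimizes $\E_{x\sim P}\,d^*(x,L)$ among the sets of at most $n$ points of $\supp P$. Each $x\in\supp P$ receives the label of a $d^*$-nearest point of $L$.
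\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:method}. It gives $C=17280$, which we have not optimized. Applying part (i) to the chain of all radii yields the result announced in the abstract.

\begin{corollary}[No radius is needed]\label{cor:radius}
On every finite metric space with a distribution $P$, some label-free learner with $O(b\log(1/\alpha))$ labels achieves, for every $f$,
\[
\err(f)\le\alpha+C\min_{\delta\ge0}\big[u_b(\delta)+1-\pi_f(\delta)\big].
\]
\end{corollary}

A few wrong labels can make most balls impure. The theorem handles this too, although the benchmark is not required to.

\begin{corollary}[Corrupted labels]
The learner in Thm.~\ref{thm:main}(i) can be chosen so that for all labelings $f$ and $g$,
\[
\err(f)\le\alpha+C\min_k\big[u_b(\Phi_k)+\Phi_k(g)+P(f\ne g)\big].
\]
\end{corollary}
\begin{proof}
Add to $X$ a copy of itself with zero mass. A labeling of the enlarged set is a pair $(f,g)$. The functions $\Phi'_k(f,g)=\Phi_k(g)+P(f\ne g)$ form a chain of impurities, and $u_b(\Phi'_k)\le u_b(\Phi_k)$ by the triangle inequality. Apply the theorem to this chain. The learner queries only $\supp P$, so its output does not depend on $g$.
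\end{proof}

\paragraph{Discussion}
Random selection cannot replace the batch in Cor.~\ref{cor:radius}. For $b\ge2$ and $\alpha<\frac14$, take $b-1$ points of equal mass summing to $4\alpha$, one further point, and a radius below all distances. Then $u_b(\delta)=0$ and all balls are pure. Yet on random labels, an i.i.d.\ sample needs at least $(b-1)/(8\alpha)$ points to reach error $\alpha$. For linear purity bounds, the exponential improvement from $1/\alpha$ to $\log(1/\alpha)$ is therefore available before the first label arrives.

Part (ii) describes a learner with the same two steps as \probcover. It maximizes the generalized coverage of \citep{bae} for the kernel $1-d^*$, and then applies 1-NN. The choice among optimal sets and among tied neighbors must follow the distribution supplied by the proof.

\subsection{Both Logarithms Are Necessary}\label{sec:lower}

The factor $\log(1/\alpha)$ is needed even for one known radius, and even against a competitor that only queries labels.

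\begin{theorem}\label{thm:budget}
Let $A\ge1$, $s=\lceil45A\rceil$, $0<\alpha\le1/s$, $J=\lfloor\log_s(1/\alpha)\rfloor$ and $b\ge2(s+1)J$. There are a finite Euclidean distribution and a radius $\delta$ with the following properties. Some adaptive learner with $b$ labels satisfies $G(f)=\alpha+1-\pi_f(\delta)$. Every label-free learner that satisfies $A\cdot G$ needs more than $bJ/4$ labels.
\end{theorem}

The factor $\log b$ is needed for 1-NN in any label-free metric, even with a much larger budget.

\begin{theorem}\label{thm:copy}
For infinitely many $b$ there are a finite Euclidean distribution and numbers $\delta,a,\beta>0$ with the following properties. Some learner with $b$ labels satisfies $G(f)=a+\beta(1-\pi_f(\delta))$. If a copying learner with $b^2$ labels satisfies $\frac1{60}+A\cdot G$, where $A\ge0$, then $A\ge(\log_2b)/220$.
\end{theorem}

Both proofs are in App.~\ref{app:lower}. The first uses blocks of geometrically decreasing mass, where an adaptive learner can find the block that matters. The second uses the Boolean cube, where a few labels can be combined to predict at points far from all of them.

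\section{Method: Covering in Layers}\label{sec:method}

We now prove Thm.~\ref{thm:main}. The selection proceeds in rounds. Each round samples $O(b)$ points from the uncovered region and covers a constant fraction of it in expectation. A point counts as covered when its label is predictable from the selected points under a prior on labelings. The prior is a device of the proof, and the minimax theorem removes it at the end.

We treat both parts together. Put
\[
m=320b,\qquad J=\lceil\log_{4/3}(4/\alpha)\rceil,\qquad u_k=u_b(\Phi_k).
\]
Let $\kappa=1$ in the \emph{general case} (i), and $\kappa=\ln(5m)$ in the \emph{copying case} (ii). Until the last step all labelings are binary. Let $k(f)$ be an index that minimizes $30u_k+4320\kappa\Phi_k(f)$. Our target bound is
\[
G(f)=\alpha/4+30u_{k(f)}+4320\,\kappa\,\Phi_{k(f)}(f).
\]

\subsection{Layered Algorithm}

Let $L\subseteq X$ be nonempty. In the general case, a \emph{rule} on $L$ is any map from $f|_L$ to $\{0,1\}$. In the copying case, it is a map $f|_L\mapsto f(z)$ with $z\in L$. A \emph{plan} consists of a nonempty $L\subseteq\supp P$ with $|L|\le n$, and a rule on $L$ for each $x\in X$.

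Fix a distribution $\mu$ on binary labelings. For a set $\F$ of labelings, define
\[
p_{\F,L}(x)=\min_{\text{rules }g\text{ on }L}\ \mu\big(\{f\in\F: g(f|_L)\ne f(x)\}\big).
\]
This quantity does not increase when $L$ grows or $\F$ shrinks. Using the best rule for one point at another point gives
\begin{equation}\label{eq:lip}
|p_{\F,L}(x)-p_{\F,L}(y)|\le\mu\big(\{f\in\F:f(x)\ne f(y)\}\big).
\end{equation}

For a random variable $Z$ with finitely many values, let $\med Z=\min\{t:\Pr(Z\le t)\ge\frac12\}$. Each of the events $Z\le\med Z$ and $Z\ge\med Z$ has probability at least $\frac12$. If $Z\le Z'+c$ always holds, then $\med Z\le\med Z'+c$.

\begin{algorithm}[htb]
\caption{Covering in layers for a prior $\mu$ (no label is queried)}\label{alg}
\begin{algorithmic}
\STATE $Y_0\leftarrow X$;\quad $L_0\leftarrow$ any one point of $\supp P$
\FOR{$i=0,\dots,J-1$}
\STATE \textbf{stop} if $P(Y_i)=0$, or if no $k$ has $u_k\le P(Y_i)/30$
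\STATE $k_i\leftarrow$ the least $k$ with $u_k\le P(Y_i)/30$;\quad $\F_i\leftarrow\{f:k(f)\ge k_i\}$
\STATE $r_i(x)\leftarrow$ the median of $p_{\F_i,L_i\cup S}(x)$ over $S\sim P(\cdot\mid Y_i)^m$, for every $x\in X$
\STATE $\tau_i\leftarrow$ the median of $r_i(x)$ over $x\sim P(\cdot\mid Y_i)$
\STATE Draw $S_i\sim P(\cdot\mid Y_i)^m$;\quad $L_{i+1}\leftarrow L_i\cup S_i$;\quad $p_i\leftarrow p_{\F_i,L_{i+1}}$
\STATE $Y_{i+1}\leftarrow\{x\in Y_i:p_i(x)>\tau_i\}$
\STATE Give each $x\in Y_i\setminus Y_{i+1}$ a rule that attains $p_i(x)$
\ENDFOR
\STATE Give the remaining points arbitrary rules, and \textbf{return} the plan
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg} produces a random plan. Let $I\le J$ be the number of completed rounds, and call $Y_i\setminus Y_{i+1}$ the $i$-th \emph{layer}. The sets $Y_i$ shrink, so $k_i$ is nondecreasing and the sets $\F_i$ shrink as well. The objects $Y_i,k_i,\F_i,r_i,\tau_i$ are determined by the \emph{history} $S_0,\dots,S_{i-1}$.

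\begin{lemma}\label{lem:progress}
$\E\big[P(Y_I)\,\one[I=J]\big]\le\alpha/4$.
\end{lemma}
\begin{proof}
Condition on a history at which round $i$ is executed. At least half the mass of $Y_i$ has $r_i(x)\le\tau_i$. Each such point has $p_i(x)\le r_i(x)$ with probability at least $\frac12$, and is then removed. So the expectation of $P(Y_{i+1})$ is at most $\frac34P(Y_i)$. The claim follows by induction, since $(3/4)^J\le\alpha/4$.
\end{proof}

\subsection{The Error of One Layer}

For each $e\in E$ fix a point $x_e\in B_{e,1}$. For $i<I$ define
\begin{gather*}
c_{i,e}=\mu\big(\{f\in\F_i: f\text{ is not constant on }B_{e,k(f)}\}\big),\\
\rho_{i,e}=r_i(x_e)+c_{i,e},\qquad
\chi_{i,e}=\begin{cases}\tau_i/\rho_{i,e}&\text{if }\rho_{i,e}>\tau_i/2,\\0&\text{otherwise.}\end{cases}
\end{gather*}
These are also determined by the history. The next lemma charges the error of a layer to the sets that define the impurity, and $\chi_{i,e}$ is the share paid by $e$.

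\begin{lemma}[Amplification]\label{lem:amp}
For every $i<I$,
\[
\tau_iP(Y_i)\le270\,\kappa\sum_{e\in E}w_{e,k_i}\,c_{i,e}\,\chi_{i,e}.
\]
\end{lemma}
\begin{proof}
Condition on the history and drop the index $i$. Write $k=k_i$ and $B_e=B_{e,k}$. We may assume $\tau>0$. Every $f\in\F$ has $B_e\subseteq B_{e,k(f)}$. Hence (\ref{eq:lip}), followed by taking medians, gives
\begin{equation}\label{eq:rlip}
|r(x)-r(y)|\le c_e\qquad\text{for all }x,y\in B_e.
\end{equation}
In particular, $\rho_e-2c_e\le r\le\rho_e$ on $B_e$.

\smallskip\noindent\emph{Step 1: a superposition of labelings.}
Draw $f_1,f_2,\dots$ independently from $\mu$. Let $\tilde f_j=f_j$ if $f_j\in\F$, and $\tilde f_j=0$ otherwise. Independently, draw $U$ uniformly from $[0,1)$. Let $\sigma(x)$ be the largest number of the form $2^{\ell+U}$, $\ell\in\mathbb Z$, that is at most $r(x)$, and let $\sigma(x)=0$ if $r(x)=0$. Thus $\sigma(x)>r(x)/2$ whenever $r(x)>0$. Define
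\[
N(x)=\begin{cases}\lceil\kappa/\sigma(x)\rceil&\text{if }\sigma(x)>\tau/2,\\0&\text{otherwise,}\end{cases}
\qquad
F(x)=T_{N(x)}\big(\tilde f_1(x),\dots,\tilde f_{N(x)}(x)\big).
\]
Here $T_0=0$. For $N\ge1$, the map $T_N:\{0,1\}^N\to\{0,1\}$ is parity in the general case. In the copying case, the maps $T_N$ are independent uniformly random functions. The labeling $F$ is independent of the sample $S$ of this round.

\smallskip\noindent\emph{Step 2: the impurity of $F$.}
We claim that
\begin{equation}\label{eq:cut}
\E\,\Phi_k(F)\le9\kappa\sum_{e:\,\rho_e>\tau/2}w_{e,k}\,\frac{c_e}{\rho_e}.
\end{equation}
Fix $e$. If $\rho_e\le\tau/2$, then $N=0$ on $B_e$ and $F$ is constant there. Otherwise we must show that $F$ is nonconstant on $B_e$ with probability at most $9\kappa c_e/\rho_e$. This is trivial if $c_e\ge\rho_e/4$. So assume $c_e<\rho_e/4$, in which case $r>\rho_e/2$ on $B_e$.

The function $\sigma$ is nonconstant on $B_e$ only if $\mathbb Z+U$ meets the interval $(\log_2\min_{B_e}r,\ \log_2\max_{B_e}r]$. By (\ref{eq:rlip}), this has probability at most
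\[
\log_2(1+2c_e/\rho_e)\le3c_e/\rho_e.
\]
Now fix a value of $U$ for which $\sigma$ is constant on $B_e$. Then $N$ is constant there too, and $N\le4\kappa/\rho_e+1\le6\kappa/\rho_e$, because $\rho_e\le2$. In this case $F$ can be nonconstant on $B_e$ only if one of $\tilde f_1,\dots,\tilde f_N$ is. That has probability at most $Nc_e\le6\kappa c_e/\rho_e$. Adding the two probabilities proves (\ref{eq:cut}).

\smallskip\noindent\emph{Step 3: $F$ is hard to predict.}
Fix $S$, $U$ and a point $x$ with $p(x)\ge r(x)\ge\tau$. Then $\sigma(x)>\tau/2$. Put $N=N(x)$ and $\bar p=p_{\F,S}(x)$. Since $\bar p\ge p(x)\ge\sigma(x)$, we have $N\bar p\ge\kappa$. We claim that every function of $F|_S$ differs from $F(x)$ with probability at least $2/5$.

In the general case, reveal $O_j=(\one[f_j\in\F],\ \tilde f_j|_S)$ for all $j$. These observations determine $F|_S$. Let $\theta_j=\E[(-1)^{\tilde f_j(x)}\mid O_j]$. The least error in predicting $\tilde f_j(x)$ from $O_j$ is $\bar p$, so $\E|\theta_j|=1-2\bar p$. By independence, the conditional mean of $(-1)^{F(x)}$ is $\prod_{j\le N}\theta_j$. The least error in predicting $F(x)$ from all the observations is therefore
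\[
\frac{1-(1-2\bar p)^N}{2}\ge\frac{1-\exp(-2)}2>\frac25 .
\]

In the copying case, each $z\in S$ has $\Pr(\tilde f_j(z)\ne\tilde f_j(x))\ge\bar p$. So the probability that some $z\in S$ agrees with $x$ on all of $\tilde f_1,\dots,\tilde f_N$ is at most $m\exp(-\kappa)=1/5$. If no such $z$ exists, then $F(x)$ is an entry of $T_N$ that no point of $S$ uses. It is then a fair bit independent of $F|_S$. The error is at least $\frac45\cdot\frac12=\frac25$, as claimed.

\smallskip\noindent\emph{Step 4: comparison with $b$ bits.}
Let $H$ be a random set attaining $u_k$, independent of everything else. Let $\hat h\in H$ minimize the number of disagreements with $F$ on the sample $S$, with ties broken in a fixed order.

At least half the mass of $Y$ has $r(x)\ge\tau$, and each such $x$ has $p(x)\ge r(x)$ with probability at least $\frac12$. Given $H$ and $S$, the labeling $\hat h$ is a function of $F|_S$. Step 3 therefore gives
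\begin{equation}\label{eq:hard}
\E\,P(\hat h\ne F\mid Y)\ge\tfrac12\cdot\tfrac12\cdot\tfrac25=\tfrac1{10}.
\end{equation}

For an upper bound, fix $F$ and $H$. Let $R(h)=P(h\ne F\mid Y)$, let $\hat R(h)$ be its empirical version on $S$, and let $h^*\in H$ minimize $R$. Then
\[
R(\hat h)\le\hat R(h^*)+\max_{h\in H}\big(R(h)-\hat R(h)\big).
\]
The first term has mean $R(h^*)$. By Hoeffding's lemma and the sub-Gaussian maximal inequality, the second has mean at most $\sqrt{b\ln2/(2m)}<1/30$. Averaging over $F$ and $H$, and using the definition of $u_k$ and the choice of $k$,
\[
\E\,P(\hat h\ne F\mid Y)\le\frac{u_k+\E\,\Phi_k(F)}{P(Y)}+\frac1{30}\le\frac{\E\,\Phi_k(F)}{P(Y)}+\frac2{30}.
\]
With (\ref{eq:hard}), this gives $P(Y)\le30\,\E\,\Phi_k(F)$. Substitute (\ref{eq:cut}) and multiply by $\tau$.
\end{proof}

\subsection{Summing Over the Layers}

Adding Lemma~\ref{lem:amp} over all rounds could multiply the impurity by $J$. To avoid this, we charge only the rounds in which the threshold doubles. The first round with $\tau_i>0$ is a \emph{record}. A later round is a record if its threshold is more than twice that of the previous record.

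Rounds before the first record have threshold zero. Assign every other round to the latest record $j$ at or before it. The rounds assigned to $j$ have thresholds at most $2\tau_j$, and their layers are disjoint subsets of $Y_j$. Hence
\begin{equation}\label{eq:records}
\sum_{i<I}\tau_iP(Y_i\setminus Y_{i+1})\le2\sum_{\text{records }i}\tau_iP(Y_i).
\end{equation}

\begin{lemma}\label{lem:charge}
For every $e\in E$, $\ \E\sum_{\text{records }i}\chi_{i,e}\le8$.
\end{lemma}
\begin{proof}
Call round $i$ \emph{good} if $p_i(x_e)\le r_i(x_e)$. Suppose that $i$ is good and $i<j<I$. By monotonicity, $p_j(x_e)\le p_i(x_e)\le r_i(x_e)$ for every outcome of $S_j$. Thus $r_j(x_e)\le r_i(x_e)$. Also $c_{j,e}\le c_{i,e}$, because $\F_j\subseteq\F_i$. It follows that $\rho_{j,e}\le\rho_{i,e}$.

Along the good records, then, $\tau_i$ more than doubles and $\rho_{i,e}$ does not increase. Each nonzero $\chi_{i,e}$ along them is more than twice the previous nonzero one, and all are less than 2. Their sum is at most 4.

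Finally, the history determines $\chi_{i,e}$ and whether $i$ is a record. Given the history, round $i$ is good with probability at least $\frac12$. So the expected sum over all records is at most twice the expected sum over good records.
\end{proof}

\begin{proposition}\label{prop:prior}
For every $\mu$, the random plan of Alg.~\ref{alg} has $\E_{f\sim\mu}\err(f)\le\E_{f\sim\mu}G(f)$.
\end{proposition}
\begin{proof}
Fix a run of the algorithm. For each $f$, let $i(f)$ be the first $i<I$ with $f\notin\F_i$, or $I$ if there is none. We count the errors inside and outside $Y_{i(f)}$ separately.

\emph{Inside $Y_{i(f)}$.} If $i(f)<I$, then $k(f)<k_{i(f)}$. By minimality of $k_{i(f)}$, we get $P(Y_{i(f)})<30u_{k(f)}$. If $i(f)=I<J$, the stopping rule gives $P(Y_I)\le30u_{k(f)}$. The only other case is $i(f)=I=J$. By Lemma~\ref{lem:progress}, these errors contribute at most $30\,\E_\mu u_{k(f)}+\alpha/4$ in expectation.

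\emph{Outside $Y_{i(f)}$.} Such a point lies in a layer $i$ with $f\in\F_i$. For $x$ in layer $i$, the $\mu$-probability that $f\in\F_i$ and the rule at $x$ errs is $p_i(x)\le\tau_i$. So the $\mu$-average of these errors is at most the left side of (\ref{eq:records}). Let
\[
a_e=\E_{f\sim\mu}\big[w_{e,k(f)}\,\one[f\text{ is not constant on }B_{e,k(f)}]\big].
\]
This number does not depend on the run, and $\sum_ea_e=\E_\mu\Phi_{k(f)}(f)$. Every $f\in\F_i$ has $w_{e,k(f)}\ge w_{e,k_i}$, so $w_{e,k_i}c_{i,e}\le a_e$. By (\ref{eq:records}) and Lemmas~\ref{lem:amp} and~\ref{lem:charge}, the expected contribution is at most
\[
540\,\kappa\sum_ea_e\,\E\sum_{\text{records }i}\chi_{i,e}\le4320\,\kappa\,\E_\mu\Phi_{k(f)}(f).
\]
The two contributions add up to $\E_\mu G(f)$.
\end{proof}

\subsection{Removing the Prior}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Consider the finite zero-sum game in which the learner picks a plan, the adversary picks a binary $f$, and the learner pays $P(\hat f\ne f)-G(f)$. By Prop.~\ref{prop:prior} and the minimax theorem, its value is at most zero. An optimal mixture of plans is thus a label-free learner that satisfies $G$. In case (ii) it is a copying learner.

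\emph{The pseudometric.} In case (ii), let $\mu^*$ be an optimal strategy of the adversary, and put
\[
d^*(x,y)=\mu^*(\{f:f(x)\ne f(y)\}).
\]
Against $\mu^*$, the plan $(L,z)$ pays $\E_x\,d^*(x,z(x))$ minus a constant. Every plan in the support of an optimal mixture is a best response to $\mu^*$. This gives the stated properties of $L$ and $z$.

\emph{Several classes.} Let $f$ take values in $[q]$, and let $V$ be a uniformly random subset of $[q]$. The binary labeling $f_V=\one_V\circ f$ has $\Phi_k(f_V)\le\Phi_k(f)$ for all $k$. Therefore
\[
G(f_V)\le\alpha/4+\min_k\big[30u_k+4320\kappa\Phi_k(f)\big].
\]
For a copying learner, $\err(f)=2\,\E_V\err(f_V)$, which proves (ii).

In case (i), draw one plan. The labels $f|_L$ determine its output $\hat f_V$ on $f_V$, for every $V$. At $x$, predict a class $y$ that minimizes $\Pr_V(\hat f_V(x)\ne\one_V(y))$. Two distinct classes are separated by half of the sets $V$. So a wrong prediction at $x$ requires $\Pr_V(\hat f_V(x)\ne f_V(x))\ge\frac14$. By Markov's inequality $\err(f)\le4\,\E_V\err(f_V)$, which proves (i) with $C=17280$.
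\end{proof}

\section{Summary and Discussion}

We studied error bounds that hold for all labelings of a finite pool and are linear in the impurity, as the bound behind \probcover\ is. Up to a constant factor and an additive $\alpha$, the number of labels needed for such a bound is within $O(\log(1/\alpha))$ of the number of bits needed for it. These labels can be requested in one batch, without choosing a radius, and the logarithm is tight.

The constant is large, so the guarantee is informative when the attainable error is small. It concerns expected error on the given finite domain. It does not compare with learners whose guarantee holds only on a restricted class of labelings.

Three questions remain: (i) which guarantees of this kind can be achieved in polynomial time; (ii) whether $C$ can be replaced by $1+\varepsilon$ with $O_\varepsilon(b\log(1/\alpha))$ labels; and (iii) whether the pseudometric $d^*$ can be approximated well enough to help on real embeddings.

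\appendix
\section*{Appendix}

\section{Proofs of the Lower Bounds}\label{app:lower}

We first show how to express an arbitrary impurity through Euclidean balls. We then give the two constructions. All labelings in this appendix are binary.

\subsection{From Impurities to Euclidean Balls}

\begin{lemma}\label{lem:real}
Let $P$ have full support on $X$, and let $\Phi$ be an impurity with positive weights of sum $W$. Let $\beta\ge\max(1,W)$ and $0<\alpha\le1$. There are a finite Euclidean set $X'$, a distribution on it with full support, and a radius $\delta$, such that the following hold for all $a,A\ge0$.
\begin{enumerate}[label=(\alph*)]
\item Suppose a learner with $b$ labels satisfies $a+\Phi$ on $X$. Then on $X'$, some learner with $b+|E|$ labels satisfies $a+\alpha+\beta(1-\pi_f(\delta))$. Some learner with $b$ labels satisfies this bound plus $W/\beta$.
\item Suppose a label-free learner satisfies $a+A\beta(1-\pi_f(\delta))$ on $X'$. Then a label-free learner with the same budget satisfies $3a+A(\alpha+\Phi)$ on $X$. The same holds for copying learners.
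\end{enumerate}
\end{lemma}
\begin{proof}
Let $X'$ consist of the points $x\in X$, a \emph{buffer} $x'$ for each $x\in X$, and a \emph{hub} $v_e$ for each $e\in E$. Give them masses
\[
\frac{P(x)}Z,\qquad\frac{\alpha P(x)}{\beta Z},\qquad\frac{w_e}{\beta Z},\qquad\text{where }Z=1+\frac{\alpha+W}\beta\in[1,3].
\]
Join $x$ to $x'$, and join $x'$ to $v_e$ whenever $x\in B_e$. Let $M$ be the adjacency matrix of this graph. The matrix $\mathrm{Id}+M/|X'|$ is positive definite, so it is the Gram matrix of unit vectors. Adjacent vertices are then at distance $\delta=\sqrt{2-2/|X'|}$, and all other pairs are at distance $\sqrt2$. The $\delta$-balls are exactly the closed neighborhoods in the graph.

(a) Given a labeling $f$ of $X'$, define $g(x)=f(x')$ for $x\in X$. The ball around $x$ is impure if $f(x)\ne g(x)$. The ball around $v_e$ is impure if $g$ is nonconstant on $B_e$. Therefore
\[
\beta(1-\pi_f(\delta))\ge\big(P(f|_X\ne g)+\Phi(g)\big)/Z.
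\]
Run the given learner on $g$ by querying buffers, and use its output to predict on $X$. The expected mass of errors in $X$ is at most
\[
\big(a+\Phi(g)+P(f|_X\ne g)\big)/Z\le a+\beta(1-\pi_f(\delta)).
\]
The buffers have total mass at most $\alpha$. The hubs can either all be queried, or be ignored at a cost of at most $W/\beta$.

(b) Fix $x_e\in B_e$. Extend a labeling $g$ of $X$ by setting $f(x)=f(x')=g(x)$ and $f(v_e)=g(x_e)$. The ball around each $x\in X$ is pure. The ball around $v_e$ is impure only if $g$ is nonconstant on $B_e$. Hence $\beta(1-\pi_f(\delta))\le(\alpha+\Phi(g))/Z$.

Each point of $X'$ carries the label of a fixed point of $X$. So the learner can be simulated on $X$, and it remains label-free or copying. Its error under $P$ is at most $Z$ times its error on $X'$, which gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}

\begin{proof}
Put $\gamma=1/s$ and $\ell=b-(s+1)J\ge b/2$. Let $X$ consist of $J$ blocks, each with $\ell$ points of equal mass. Block $j$ has total mass
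\[
M_j=\frac{\gamma^{j-1}}{1+\gamma+\dots+\gamma^{J-1}}.
\]
Let $\Phi(f)$ be the sum of $3\gamma M_j$ over the blocks on which $f$ is nonconstant. We apply Lemma~\ref{lem:real} with the given $\alpha$ and with $\beta=1$, which is allowed since $W=3\gamma\le1$.

\emph{An adaptive learner.} Query $s$ independent uniform points from each block. If some sample is nonconstant, let $j^*$ be the first such block and query all of it. On each block before $j^*$, or on every block if there is no $j^*$, predict the observed constant. Predict arbitrarily after $j^*$.

Suppose a fraction $t$ of block $j$ has label 1. The expected error caused by a constant sample in this block is at most
\[
M_j\big[t(1-t)^s+(1-t)t^s\big]\le\frac{2M_j}{s\exp(1)}\le\gamma M_j,
\]
and it is zero if $f$ is constant there. The blocks after $j^*$ have total mass at most $2\gamma M_{j^*}$, and $f$ is nonconstant on block $j^*$. So the learner satisfies the bound $\Phi$ with $\ell+sJ$ labels. By Lemma~\ref{lem:real}(a), a learner with $\ell+(s+1)J=b$ labels satisfies $G$ on $X'$.

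\emph{Label-free learners.} Suppose that one satisfies $A\cdot G$ on $X'$ with at most $bJ/4\le\ell J/2$ labels. By Lemma~\ref{lem:real}(b), a label-free learner with the same budget satisfies $A(4\alpha+\Phi)$ on $X$. Some block $j$ receives at most $\ell/2$ of its queries in expectation. Label this block by independent fair bits, and label all other points 0. The expected error is at least $M_j/4$.

On the other hand, $\alpha\le\gamma^J\le2\gamma M_j$. So for each of these labelings,
\[
A(4\alpha+\Phi(f))\le11A\gamma M_j<M_j/4,
\]
which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:copy}}

\begin{proof}
Let $D\ge500$ be a multiple of 100, and let $b=2^{D/10}$. Let $P$ be uniform on $X=\{-1,1\}^D$. Let $\Phi(f)$ be 100 times the fraction of cube edges whose endpoints have different labels, so that $W=100$. Write the labels as $\pm1$, and let $\varphi_V=\E_x\big[f(x)\prod_{i\in V}x_i\big]$ be the Fourier coefficients of $f$. The standard formula for total influence gives
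\[
\Phi(f)=\frac{100}D\sum_{V\subseteq[D]}|V|\,\varphi_V^2\ \ge\sum_{|V|>D/100}\varphi_V^2 .
\]

\emph{A learner with $b$ labels.} We use the low-degree algorithm of \citet{lmn}. Estimate each $\varphi_V$ with $|V|\le D/100$ by its average over $b$ random examples, and output the sign of the resulting polynomial. Each estimate is unbiased and has variance at most $1/b$. By the entropy bound on binomial sums, there are at most $2^{0.081D}$ estimates. The error of the sign is at most the squared $L_2$ distance between the polynomial and $f$. Parseval's identity thus gives
\[
\err(f)\le2^{-0.019D}+\Phi(f)\le1/D+\Phi(f).
\]
Apply Lemma~\ref{lem:real}(a) with $\alpha=1/D$ and $\beta=100D$. On $X'$, a learner with $b$ labels satisfies $G(f)=3/D+\beta(1-\pi_f(\delta))$.

\emph{Copying learners.} Suppose that one satisfies $\frac1{60}+A\cdot G$ on $X'$ with $b^2=2^{D/5}$ labels. By Lemma~\ref{lem:real}(b), a copying learner with the same budget satisfies $\frac1{20}+A(10/D+\Phi)$ on $X$.

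Consider any pair $(L,z)$ that it draws. By Hoeffding's inequality, the points within Hamming distance $D/5$ of $L$ have mass at most $2^{D/5}\exp(-0.18D)\le\frac12$. Now let $f(x)=x_i$ for a uniformly random coordinate $i$. The average error equals the mean Hamming distance between $x$ and $z(x)$, divided by $D$. It is therefore at least $1/10$. Each of these labelings has $\Phi(f)=100/D$, so
\[
\frac1{10}\le\frac1{20}+\frac{110A}D .
\]
Hence $A\ge D/2200=(\log_2b)/220$.
\end{proof}

\end{document}
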